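# CoinEF: Gradient Compression without Global Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent needs only an upper bound on the curvature of the loss, whereas the theory of EF21 also needs a Lipschitz gradient. We determine what happens when the second assumption is dropped. With one worker, layer-wise EF21 keeps its rate. With two workers it can cycle, however small the step size and the compression error. We introduce CoinEF, which restores convergence through random refreshes, and prove that it is optimal among span methods. With $M\ge2$ workers, dropping the assumption costs a factor $\Theta(\log M)$ for contractive compressors. For independent unbiased compressors, it costs the entire $\sqrt M$ speedup.

## 1 Introduction

Large models are trained on many machines, and the links between them are often slow and unsteady. Gradient compression reduces the traffic, and error feedback keeps the training convergent. Kimad, by Xin et al. [1], combines the two. It sets the compression level from the measured bandwidth and runs the error feedback method EF21 [2] layer by layer.

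The convergence theorem of [1] rests on two assumptions. Split the model into layers $x=(x_1,\dots,x_\ell)$, and let $f$ be differentiable.

**Assumption 1 (Layer smoothness).** There are $L_1,\dots,L_\ell>0$ such that, for all $x,v$,
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\sum_{i=1}^\ell L_i\|v_i\|^2 .$$

**Assumption 2 (Global smoothness).** The gradient $\nabla f$ is $L_{\rm glob}$-Lipschitz.

The first assumption bounds curvature from above, and it suffices for uncompressed gradient descent. The second also bounds curvature from below. It enters [1] only to control the compression error, yet it limits the step size of every compressed layer.

The two can be far apart. If $\phi_1,\dots,\phi_n$ satisfy Assumption 1, then so does the soft minimum $-t\log\sum_r e^{-\phi_r/t}$, with the same constants for every $t>0$. Its constant $L_{\rm glob}$ can grow without bound as $t\to0$. Clustering losses, mixture models and truncated losses have this form. We therefore ask: **does compression need global smoothness, and if not, what does it cost to drop it?**

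Our contributions are as follows.

- We prove the guarantee of [1], which concerns one worker, without Assumption 2. We also find the exact step-size threshold.
- We show that EF21 with two workers has no guarantee under Assumption 1, even with Top-1 compression.
- We propose CoinEF, which converges under Assumption 1 with bidirectional compression, heterogeneous data and varying bandwidth.
- We prove matching lower bounds for span methods, for both contractive and independent unbiased compressors.

## 2 Background and Related Work

### 2.1 Data Parallelism

A server and $M$ workers minimize $f=\sum_m w_mf_m$ over $\mathbb R^d$, where the weights are positive and sum to one. We assume $f\ge f^{\inf}$ and write $\Delta=f(x^0)-f^{\inf}$. No similarity between the functions $f_m$ is assumed.

For a positive diagonal matrix $D$, let $\|v\|_D^2=\langle v,Dv\rangle$. The diagonal matrix $\mathbf L$ equals $L_i$ on layer $i$.

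### 2.2 Gradient Compression

We consider two classes of compressors.

- **Contractive**, $\mathcal C\in\mathbb C(\alpha)$: $\mathrm E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$.
- **Unbiased**, $\mathcal C\in\mathbb U(\omega)$: $\mathrm E\,\mathcal C(v)=v$ and $\mathrm E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$.

These bounds hold conditionally on the past. In one *round*, each worker sends one compressed vector.

Suppose the local gradients are $L$-Lipschitz. Then EF21 reaches $\mathrm E\|\nabla f\|^2\le\varepsilon^2$ in $O(L\Delta/(\alpha\varepsilon^2))$ rounds [2], which matches the lower bound of Huang et al. [6]. With independent unbiased compressors, MARINA and DASHA need $O((1+\omega/\sqrt M)L\Delta/\varepsilon^2)$ rounds [4, 5]. The lower bound of order $1+\omega$ in [6] allows the compressors to be dependent.

### 2.3 Error Feedback

Later work has refined the Lipschitz assumption of EF21. The rate depends on the arithmetic mean of the local constants [3], and it extends to $(L_0,L_1)$-smoothness [7] and to layer-wise non-Euclidean norms [8]. All of these conditions bound the norm of a gradient difference, so they all restrict negative curvature.

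Berg Thomsen et al. [9, 10] give tight analyses for smooth strongly convex losses, where there is no negative curvature. Islamov et al. [11] show that EF21 can fail at convex kinks, which Assumption 1 excludes. We know of no analysis of EF21, and no tight bound for compressed training, under Assumption 1 alone.

### 2.4 Techniques We Build On

Our upper bound uses the incremental majorization of MISO [13] and stochastic DCA [14]. We also use repeated compression from NEOLITHIC [6] and the downlink mechanism of EF21-P [15]. Random participation has been analyzed for EF21 as a constraint that slows it down [16]. The new point here is that the variance of random participation produces descent, and this descent pays for the compression error.

Our lower bounds use a chain function [17] whose links alternate between two groups of workers [18]. For random compressors, we count progress along the chain as in [6, 19]. The new ingredient is a long private vector attached to each link at each worker.

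## 3 Methodology

In CoinEF (Algorithm 1), worker $m$ holds a target $y_m$, the result of one local gradient step. The server tracks these targets by error feedback. In each *epoch*, a worker refreshes its target only if a fair coin shows heads. The operators $\mathcal Q$ stand for one or more compressed messages and are specified in Section 3.3.

---

**Algorithm 1: CoinEF**

**Input:** model $x^0$, and $\hat y_m^0=y_m^0=x^0-\mathbf L^{-1}\nabla f_m(x^0)$, known to worker $m$ and the server.

**For** each epoch $j=1,2,\dots,N$:

1. *Server:* form $\hat y^{j-1}=\sum_m w_m\hat y_m^{j-1}$ and broadcast $\mathcal Q_0^j(\hat y^{j-1}-x^{j-1})$.
2. *All nodes:* set $x^j=x^{j-1}+\mathcal Q_0^j(\hat y^{j-1}-x^{j-1})$.
3. *Worker $m$:* flip an independent fair coin. On heads, set $y_m^j=x^j-\mathbf L^{-1}\nabla f_m(x^j)$. On tails, set $y_m^j=y_m^{j-1}$.
4. *Worker $m$:* upload $\mathcal Q_m^j(y_m^j-\hat y_m^{j-1})$. The worker and the server add it to $\hat y_m^{j-1}$ to obtain $\hat y_m^j$.

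**Output:** one of $x^1,\dots,x^N$, chosen uniformly at random.

---

We first determine when EF21 itself is enough.

### 3.1 EF21: One Worker

Let $\Gamma$ be the diagonal matrix equal to the step size $\gamma_i>0$ on layer $i$. The recursion analyzed in [1] is
$$x^{k+1}=x^k-\Gamma\hat u^k,\qquad \hat u^{k+1}=\hat u^k+\mathcal C^k\big(\nabla f(x^{k+1})-\hat u^k\big).\tag{1}$$
We require $\mathcal C^k\in\mathbb C(\alpha)$ with respect to $\|\cdot\|_\Gamma$, for some $\alpha\in(0,1]$. Layer-wise compressors in $\mathbb C(\alpha_i)$ satisfy this with $\alpha=\min_i\alpha_i$.

**Theorem 1.** *Let $f$ satisfy Assumption 1. Put $s=\max_i\gamma_iL_i$ and $\tau=\frac{1-\sqrt{1-\alpha}}{1+\sqrt{1-\alpha}}$.*

*(a) If $s\le\alpha/(2-\alpha)$, then*
$$\sum_{k=0}^\infty\mathrm E\|\nabla f(x^k)\|_\Gamma^2\le2\Delta+\frac1\alpha\|\hat u^0-\nabla f(x^0)\|_\Gamma^2 .$$

*(b) The series is finite whenever $s<2\tau$.*

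*(c) For every $s\ge2\tau$, there are a one-dimensional convex quadratic, a compressor in $\mathbb C(\alpha)$ and an initialization for which the gradients stay bounded away from zero.*

Part (a) implies the bound of [1, Theorem 1], with step sizes that do not involve $L_{\rm glob}$. The proof, in Appendix C, applies Assumption 1 at $x^k$ in two directions: toward $x^{k+1}$ and back toward $x^{k-1}$.

The factor $\tau$ also appears in the optimal strongly convex step size of [9], where two-cycles like the one behind (c) were found numerically. Part (b) shows that unbounded negative curvature does not lower this threshold.

### 3.2 EF21: Two Workers

In distributed EF21, worker $m$ updates its own $\hat u_m^k$ as in (1), using $\nabla f_m$. The server sets $x^{k+1}=x^k-\gamma\sum_mw_m\hat u_m^k$. The model no longer moves along each worker's estimator, and the guarantee is lost.

**Theorem 2.** *Let $M=d=2$, $w_1=w_2=\frac12$ and $\gamma\in(0,1]$. There are $f_1,f_2$ satisfying Assumption 1 with $\mathbf L=I$, and a start with $\Delta\le25$, such that EF21 with Top-1 and $\hat u_m^0=\nabla f_m(x^0)$ has*
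$$\|\nabla f(x^k)\|^2\ge\tfrac12\quad\text{for all }k.$$
*For every $\alpha\in(0,1)$, the same holds for some deterministic compressor in $\mathbb C(\alpha)$, with $\Delta\le25/(1-\alpha)$.*

The proof is in Appendix D. As in the example of Beznosikov et al. [12] for compression without feedback, the compressed vectors add up to the wrong direction. The local gradients jump by nearly opposite amounts, and the compression errors on these jumps do not cancel.

This suggests the coin. If only one of the two workers refreshed its gradient, the jumps would not cancel and the model would take a long step. Under Assumption 1 a stale gradient still defines a valid upper bound on the loss, so such a step makes progress.

### 3.3 CoinEF: Bandwidth Adaptivity

Suppose that $\mathrm E\|\mathcal Q_m^j(v)-v\|_{\mathbf L}^2\le\eta_m^j\|v\|_{\mathbf L}^2$ for $m=0,\dots,M$. We require $\eta_0^j\le1/25$ on the downlink. On the uplink we require one of two conditions in every epoch.

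- **(C)** $\sum_{m=1}^M\eta_m^j\le1/25$.
- **(U)** The operators $\mathcal Q_1^j,\dots,\mathcal Q_M^j$ are unbiased and independent, and each $\eta_m^j\le1/25$.

**Contractive compressors.** Let the bandwidth of worker $m$ in round $k$ allow a compressor $\mathcal C_m^k\in\mathbb C(\alpha_m^k)$, with respect to $\|\cdot\|_{\mathbf L}$. The trace $(\alpha_m^k)$ is an arbitrary fixed array in $[0,1]$ and need not be known in advance. In each round, the worker sends $\mathcal C_m^k(y_m-\hat y_m)$, and both ends add it to $\hat y_m$. The error factors multiply, so (C) holds if the epoch ends as soon as
$$\sum_{m=1}^M\ \prod_{k\in\text{epoch}}(1-\alpha_m^k)\le\frac1{25}.\tag{2}$$
For constant $\alpha$, this takes at most $\lceil\log(25M)/\alpha\rceil$ rounds. A downlink compressor in $\mathbb C(\alpha_0)$ adds at most $\lceil\log(25)/\alpha_0\rceil$ broadcasts per epoch.

**Unbiased compressors.** Averaging $\max\{1,\lceil25\omega\rceil\}$ independent compressions gives (U).

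**Theory.** Our main upper bound is proved in Appendix E.

**Theorem 3.** *Let every $f_m$ satisfy Assumption 1 with the matrix $\mathbf L$. Suppose that in every epoch $\eta_0^j\le1/25$ and either (C) or (U) holds. Then*
$$\frac1N\sum_{j=1}^N\mathrm E\|\nabla f(x^j)\|_{\mathbf L^{-1}}^2\le\frac{30\Delta}{N}.$$
*Suppose instead that every gradient is replaced by an unbiased estimate from a fresh independent sample, with variance at most $\sigma^2$ in $\|\cdot\|_{\mathbf L^{-1}}$. Then the bound is $72\Delta/N+432\,\sigma^2\sum_mw_m^2$.*

Up to a constant, one epoch thus has the guarantee of one uncompressed gradient step. With equal weights, the noise term is $O(\sigma^2/M)$.

## 4 Evaluation

We evaluate CoinEF analytically, against the best possible span method. In this section there is one layer with constant $L$, the weights are equal, $x^0=0$, and the downlink is exact and free.

**Setting.** Call a coordinate *public* after round $k$ if it is nonzero in some $\nabla f_m(0)$ or in some message of rounds $1,\dots,k$. Let $W^k$ be the space of vectors supported on public coordinates. Let $X_m^k$ be the smallest linear subspace that contains $W^{k-1}$ and that $\nabla f_m$ maps into itself.

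In a *span method*, worker $m$ chooses some $v\in X_m^k$ in round $k$ and sends $\mathcal C_m^k(v)$. The output after $K$ rounds is any $\bar x\in W^K$. The choices may be random and may depend on the instance and the history, but not on compressor randomness that is yet to be drawn. This class allows unlimited local steps. It contains EF21, DASHA, NEOLITHIC and CoinEF.

Given $L,\Delta>0$, an instance is *admissible* if every $f_m$ satisfies Assumption 1 with constant $L$ and $f(0)-\inf f\le\Delta$. The dimension is unrestricted. Below, $c>0$ is an absolute constant.

### 4.1 Contractive Compressors

**Theorem 4.** *Let $M\ge2$, and let $\alpha^1,\dots,\alpha^K\in[0,1]$ be any trace shared by all workers. Let $N$ be the number of epochs that rule (2) completes on it. There are an admissible instance and deterministic sparsifiers $\mathcal C^k\in\mathbb C(\alpha^k)$ such that every span method has*
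$$\|\nabla f(\bar x)\|^2\ge\frac{cL\Delta}{N+1}.$$

The proof is in Appendix F. CoinEF achieves $30L\Delta/N$, so it is optimal up to a constant on every such trace with $N\ge1$. In particular, the factor $\log M$ is necessary.

### 4.2 Unbiased Compressors

**Theorem 5.** *Let $M\ge2$, $\omega\ge0$ and $K\ge1$. There are an admissible instance and a sparsifier in $\mathbb U(\omega)$, drawn independently across workers and rounds, such that every span method has*
$$\mathrm E\|\nabla f(\bar x)\|^2\ge cL\Delta\min\Big\{1,\frac{1+\omega}K\Big\}.$$

The proof is in Appendix G, and Theorem 3 again matches the bound. Independence removes the factor $\log M$. However, the $\sqrt M$ speedup of [4, 5] requires a bound on negative curvature.

**Table 1.** Rounds needed for $\mathrm E\|\nabla f\|^2\le\varepsilon^2$, in units of $L\Delta/\varepsilon^2$, for $\alpha\le1/2$ and small $\varepsilon$.

| Setting | $L$-Lipschitz gradients | Assumption 1 only |
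|---|---|---|
| EF21, one worker | $O(1/\alpha)$ [2] | $O(1/\alpha)$ |
| EF21, two workers | $O(1/\alpha)$ [2] | may never converge |
| Contractive, $M\ge2$ | $\Theta(1/\alpha)$ [2, 6] | $\Theta(\log(M)/\alpha)$ |
| Independent unbiased, $M\ge2$ | $O(1+\omega/\sqrt M)$ [4, 5] | $\Theta(1+\omega)$ |

## 5 Limitations and Future Work

Our results are theoretical, and we have not tested CoinEF on deep models.

The lower bounds concern span methods and the worst compressor in each class. They do not cover methods that mask non-public coordinates before compressing. A particular compressor can also do better. For example, repeated TopK transmits a vector exactly in $\lceil1/\alpha\rceil$ rounds, where $\alpha$ is the fraction of coordinates kept.

Theorem 1 uses the smallest of the layer parameters $\alpha_i$, and Theorem 4 treats only traces shared by all workers. Sharp results for unequal layers and unequal workers remain open.

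## 6 Conclusion

Compressed training does not need global smoothness. With one worker, EF21 converges under layer smoothness alone. With several workers it can fail, and CoinEF restores convergence at the optimal rate for span methods.

## A Basic Facts

**Convexity.** Assumption 1 for $f_m$ says that $h_m=\frac12\|\cdot\|_{\mathbf L}^2-f_m$ lies above its tangent planes. It is therefore equivalent to the convexity of $h_m$.

**Finite moments.** The function $w_mf_m=f-\sum_{m'\ne m}w_{m'}f_{m'}$ is bounded below by a quadratic. Hence the convex function $h_m$ grows at most quadratically, and its gradient grows at most linearly. By induction on the iterations, all expectations in Appendices C and E are finite.

**A smooth hinge.** Let $\psi(0)=0$ and $\psi'(t)=\min\{\max\{t,0\},1\}$. Then $\psi$ is convex and $0\le\psi(t)\le\max\{t,0\}$.

## B Technical Lemmas

Both lower bounds use the following instance, with links $j=1,\dots,T$. Worker $m$ *owns* link $j$ if $m\equiv j\pmod2$. Each link has at least $\lfloor M/2\rfloor\ge M/3$ owners.

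There are $T+1$ chain coordinates, with unit vectors $n_1,\dots,n_{T+1}$. Each owner $m$ of link $j$ also has a set $Z_{m,j}$ of private coordinates. These sets are disjoint from each other and from the chain coordinates. Let $b_{m,j}$ be any vector supported in $Z_{m,j}$ with $\|b_{m,j}\|^2\le25M$. Define
$$a_{m,j}=n_j+b_{m,j}+n_{j+1},\qquad f_m(x)=\tfrac12\|x\|^2-\langle n_1,x\rangle-\sum_{j\text{ owned by }m}\tfrac1{20}\psi\big(20\langle a_{m,j},x\rangle\big).\tag{3}$$
Each $f_m$ satisfies Assumption 1 with constant 1, and $\nabla f_m(0)=-n_1$.

**Lemma 1 (Large gradients).** *We have $f(0)-\inf f\le15T$. If $\langle x,n_{T+1}\rangle=0$, then $\|\nabla f(x)\|>1/100$.*

*Proof.* For numbers $\theta_{m,j}\in[0,1]$, indexed by links and their owners, let
$$z_\theta=n_1+\frac1M\sum_{m,j}\theta_{m,j}a_{m,j}.$$
Its first chain coordinate is at most 2. The others are at most 1, because adjacent links have disjoint owners. Its private part has squared norm at most $25T$. Hence $\|z_\theta\|^2\le30T$.

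Given $x$, let $\theta_{m,j}$ be the indicator of $\langle a_{m,j},x\rangle>0$. Then $f(x)\ge\frac12\|x\|^2-\langle z_\theta,x\rangle\ge-15T$. Since $f(0)=0$, the first claim follows.

Now suppose that $\xi=\nabla f(x)$ has norm at most $1/100$. Take $\theta_{m,j}=\psi'(20\langle a_{m,j},x\rangle)$, so that $x=z_\theta+\xi$. Put $\pi_0=1$ and $\pi_j=\frac1M\sum_m\theta_{m,j}$. We show by induction that $\pi_j\ge2/9$.

The vectors $b_{m,j}$ are orthogonal, so $\sum_m\langle b_{m,j},\xi\rangle^2\le25M\cdot10^{-4}$. Thus at most $M/9$ owners of link $j$ have $|\langle b_{m,j},\xi\rangle|>0.15$. There are at least $2M/9$ other owners. Since $\langle a_{m,j},z_\theta\rangle\ge\pi_{j-1}$, each of them satisfies
$$\langle a_{m,j},x\rangle\ge\pi_{j-1}-0.15-0.02\ge\tfrac29-0.17>\tfrac1{20}.$$
These owners have $\theta_{m,j}=1$, which completes the induction. Finally, $\langle x,n_{T+1}\rangle\ge\pi_T-1/100>0$. ∎

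Let $E_j$ be the span of $n_1,\dots,n_j$ and all private coordinates of links $1,\dots,j-1$.

**Lemma 2 (Local computation).** *Let $j\le T$, and let $W$ be spanned by $E_j$ and some private coordinates of link $j$. Put $X=W+\mathbb Ra_{m,j}$ if $m$ owns link $j$, and $X=W$ otherwise. Then $\nabla f_m$ maps $X$ into itself.*

*Proof.* Let $x\in X$, and consider a link $j'$ owned by $m$. If $j'\le j$, then $a_{m,j'}\in X$. If $j'>j$, then $a_{m,j'}\perp W$. In that case, if $m$ owns $j$, we also have $j'\ge j+2$ and so $a_{m,j'}\perp a_{m,j}$. Hence $\langle a_{m,j'},x\rangle=0$, and the link contributes nothing because $\psi'(0)=0$. The remaining term $x-n_1$ lies in $X$. ∎

**Scaling.** Replace $f_m(x)$ by $L\lambda^2f_m(x/\lambda)$, where $L\lambda^2=\Delta/(15T)$. The result is admissible and Lemma 2 still applies. Lemma 1 gives
$$\langle x,n_{T+1}\rangle=0\quad\Longrightarrow\quad\|\nabla f(x)\|^2\ge\frac{L\Delta}{150000\,T}.\tag{4}$$

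## C Proof of Theorem 1

Norms and inner products in this proof are weighted by $\Gamma$. Put $\rho=\sqrt{1-\alpha}$ and $q=\alpha/(2-\alpha)=2\tau/(1+\tau^2)$. Write
$$u^k=\nabla f(x^k),\quad F_k=\mathrm Ef(x^k)-f^{\inf},\quad U_k=\mathrm E\|u^k\|^2,\quad G_k=\mathrm E\|\hat u^k\|^2.$$

**STEP 1.** Apply Assumption 1 at $x^k$ with $v=-\Gamma\hat u^k$, and for $k\ge1$ also with $v=\Gamma\hat u^{k-1}$. This gives
$$2\mathrm E\langle u^k,\hat u^k\rangle\le2(F_k-F_{k+1})+sG_k,\tag{5}$$
$$-2\mathrm E\langle u^k,\hat u^{k-1}\rangle\le2(F_k-F_{k-1})+sG_{k-1}.\tag{6}$$
Expanding the contraction $\mathrm E\|\hat u^k-u^k\|^2\le\rho^2\mathrm E\|\hat u^{k-1}-u^k\|^2$ gives
$$\alpha U_k+G_k-\rho^2G_{k-1}\le2\mathrm E\langle u^k,\hat u^k\rangle-2\rho^2\mathrm E\langle u^k,\hat u^{k-1}\rangle .$$
Define $\Phi_k=2(F_{k+1}-\rho^2F_k)+\rho^2(1+s)G_k$. Insert (5) and (6), and use $(1-s)-\rho^2(1+s)=\alpha(1-s/q)$. For $k\ge1$ we obtain
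$$\alpha U_k+\alpha(1-s/q)G_k+\Phi_k\le\Phi_{k-1}.$$
For $k=0$, inequality (5) bounds the left side by
$$2\alpha\Delta+\alpha U_0+G_0-2\langle u^0,\hat u^0\rangle\le2\alpha\Delta+\|\hat u^0-u^0\|^2.$$
Summing yields
$$\sum_{k=0}^K\big(U_k+(1-s/q)G_k\big)\le2\Delta+\frac{\|\hat u^0-u^0\|^2-\Phi_K}{\alpha}.\tag{7}$$

**STEP 2.** We have $\limsup_K\Phi_K\ge0$. Otherwise, for some $\delta>0$ and all large $K$, we would have $F_{K+1}\le\rho^2F_K-\delta\le F_K-\delta$, contradicting $F_K\ge0$. If $s\le q$, the left side of (7) is at least the nondecreasing sum $\sum_{k\le K}U_k$. Passing to a subsequence proves (a).

**STEP 3.** Minkowski's inequality gives $\sqrt{G_k}\le\rho\sqrt{G_{k-1}}+(1+\rho)\sqrt{U_k}$. By convexity of the square, $G_k\le\rho G_{k-1}+\frac{(1+\rho)^2}{1-\rho}U_k$. Therefore
$$\sum_{k=0}^KG_k\le\frac{G_0}{1-\rho}+\frac1{\tau^2}\sum_{k=0}^KU_k .$$
If $q<s<2\tau$, then $0<s/q-1<\tau^2$. Substituting the last display into (7) leaves a positive multiple of $\sum_{k\le K}U_k$ on the left. The argument of Step 2 then proves (b).

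**STEP 4.** Let $f(x)=\frac L2x^2$, $\gamma=s/L$ and $x^0\ne0$. If $s>2$, uncompressed gradient descent diverges. If $2\tau\le s\le2$, put $r=\frac{2-s}{2+s}\in[0,\rho]$. Take $\mathcal C(v)=(1+r)v$, which lies in $\mathbb C(\alpha)$, and $\hat u^0=2x^0/\gamma$. Then $x^1=-x^0$ and
$$\hat u^1=-\big(2r+(1+r)s\big)x^0/\gamma=-\hat u^0.$$
The iterates alternate between $x^0$ and $-x^0$, which proves (c). ∎

## D Proof of Theorem 2

Let $R\ge4$ and $x^0=\mathbf 1=(1,1)$. Put $a_1=(R-\gamma,-R)$, $a_2=(-R,R-\gamma)$ and
$$f_m(x)=\tfrac12\|x\|^2-\gamma^2\psi\big(\langle a_m,x-\mathbf 1\rangle/\gamma^2\big).$$
Assumption 1 holds with $\mathbf L=I$. We have $f(x^0)=1$ and
$$f(x)\ge\tfrac12\|x\|^2-\sqrt2R(\|x\|+\sqrt2)\ge-R^2-2R,$$
so $\Delta\le(R+1)^2$.

Both local gradients at $x^0$ equal $\mathbf 1$, so $x^1=(1-\gamma)\mathbf 1$. Since $\langle a_m,x^1-\mathbf 1\rangle=\gamma^2$, we get $\nabla f_m(x^1)=x^1-a_m$. The workers therefore compress
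$$r_1=(-R,R-\gamma),\qquad r_2=(R-\gamma,-R).$$
Let $\mathcal C$ map $r_1$ to $(-R,R-4)$, map $r_2$ to $(R-4,-R)$, and fix all other vectors. The mean of the two estimators becomes $-\mathbf 1$, so $x^2=x^0$.

The next inputs are $(R,4-R)$ and $(4-R,R)$. They are sent exactly, which restores $\hat u_m^2=\mathbf 1$. The state thus has period two. The gradients of $f$ along the cycle are $\mathbf 1$ and $(1-\gamma/2)\mathbf 1$, both of squared norm at least $1/2$.

For $R=4$, the map $\mathcal C$ agrees with Top-1 on all four inputs. In general, its relative squared error is at most $16/R^2$. Taking $R=4/\sqrt{1-\alpha}$ proves the second claim. ∎

## E Proof of Theorem 3

After the change of variables $x\mapsto\mathbf L^{1/2}x$, we may assume $\mathbf L=I$. Then $y_m^j=\nabla h_m(z_m^j)$, where $z_m^j$ is the point of worker $m$'s latest refresh and $z_m^0=x^0$. Put $y^j=\sum_mw_my_m^j$, and define
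$$P=\sum_{j=0}^N\mathrm E\|x^j-y^j\|^2,\qquad B=\sum_{j=1}^N\mathrm E\|x^j-y^{j-1}\|^2,\qquad A=\sum_{j=0}^{N-1}\mathrm E\|\hat y^j-y^j\|^2,$$
$$U=\sum_{j=1}^N\mathrm E\|\nabla f(x^j)\|^2,\qquad J_j=\sum_mw_m^2\,\mathrm E\|y_m^j-y_m^{j-1}\|^2,\qquad J=\sum_{j=1}^NJ_j .$$

**STEP 1: DESCENT.** Let
$$S_j(x)=\tfrac12\|x\|^2-\sum_mw_m\big(h_m(z_m^j)+\langle y_m^j,x-z_m^j\rangle\big).$$
Convexity gives $S_j\ge f$. Hence $S_j(x)=D_j+\frac12\|x-y^j\|^2$ with $D_j\ge f^{\inf}$.

A refresh replaces a tangent plane of $h_m$ by the tangent plane at $x^j$, so $S_j(x^j)\le S_{j-1}(x^j)$. That is,
$$2D_j+\|x^j-y^j\|^2\le2D_{j-1}+\|x^j-y^{j-1}\|^2 .$$
Summing and using $S_0(x^0)=f(x^0)$, we get
$$P\le2\Delta+B.\tag{8}$$

**STEP 2: THE COINS.** Condition on everything before the coins of epoch $j$, and let $v_m=\nabla h_m(x^j)-y_m^{j-1}$. The increments $y_m^j-y_m^{j-1}$ are independent, and each equals $v_m$ or $0$ with equal probability. Also, $\sum_mw_mv_m=x^j-\nabla f(x^j)-y^{j-1}$. Splitting the second moment into mean and variance gives
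$$4\,\mathrm E_{\rm coins}\|x^j-y^j\|^2=\|\nabla f(x^j)+x^j-y^{j-1}\|^2+\sum_mw_m^2\|v_m\|^2 .$$
The last sum has expectation $2J_j$. Summing over $j$, and applying Minkowski's inequality to the first term on the right, we obtain
$$J\le2P,\qquad\sqrt U\le2\sqrt P+\sqrt B.\tag{9}$$

**STEP 3: THE UPLINK.** Let $I_{m,j}=w_m^2\mathrm E\|y_m^j-\hat y_m^{j-1}\|^2$ and $I_j=\sum_mI_{m,j}$, with $I_0=0$. Under either condition, every $\eta_m^j$ is at most $1/25$. Hence $I_j\le2J_j+\frac2{25}I_{j-1}$, and so $\sum_{j\le N}I_j\le\frac{50}{23}J$.

Under (C), the inequalities of Minkowski and Cauchy–Schwarz give
$$\mathrm E\|\hat y^j-y^j\|^2\le\Big(\sum_m\sqrt{\eta_m^jI_{m,j}}\Big)^2\le I_j\sum_m\eta_m^j\le\frac{I_j}{25}.$$
Under (U), the workers' errors are conditionally independent with mean zero. The left side is then at most $\sum_m\eta_m^jI_{m,j}\le I_j/25$. Since $\hat y^0=y^0$, both cases give
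$$A\le\tfrac2{23}J.\tag{10}$$

**STEP 4: COMBINING THE BOUNDS.** The vector $x^j-\hat y^{j-1}$ is the downlink error on the input $(\hat y^{j-1}-y^{j-1})+(y^{j-1}-x^{j-1})$. Therefore
$$\sqrt B\le\sqrt A+\tfrac15\big(\sqrt A+\sqrt P\big).\tag{11}$$
By (9) and (10), $A\le\frac4{23}P$. Thus
$$\sqrt B\le\Big(\frac{12}{5\sqrt{23}}+\frac15\Big)\sqrt P\le\sqrt{P/2}.$$
Now (8) gives $P\le4\Delta$ and $B\le2\Delta$. By (9), $U\le(4+\sqrt2)^2\Delta\le30\Delta$.

**STEP 5: STOCHASTIC GRADIENTS.** Keep the notation $y_m^j=\nabla h_m(z_m^j)$, and let $\tilde y_m^j$ be the noisy target that the algorithm holds. Steps 1 and 2 and inequality (11) are unchanged.

Put $\nu=\sigma^2\sum_mw_m^2$. Given all the coins, the refresh times are fixed and distinct noise draws are orthogonal in expectation. Hence
$$\mathrm E\Big\|\sum_mw_m(\tilde y_m^j-y_m^j)\Big\|^2=\sum_mw_m^2\,\mathrm E\|\tilde y_m^j-y_m^j\|^2\le\nu .$$
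Let $\tilde J$ be defined like $J$, with $\tilde y_m^j$ in place of $y_m^j$. Then $\sqrt{\tilde J}\le\sqrt{2P}+2\sqrt{N\nu}$. Step 3, applied to the noisy targets, gives $\sqrt A\le\sqrt{2\tilde J/23}+\sqrt{N\nu}$.

By (11), $\sqrt B\le\sqrt{P/2}+2\sqrt{N\nu}$, and so $B\le\frac34P+12N\nu$. By (8), both $P$ and $B$ are at most $8\Delta+48N\nu$. Finally, (9) gives $U\le72\Delta+432N\nu$. ∎

## F Proof of Theorem 4

**STEP 1: THE INSTANCE.** Append a round with $\alpha^{K+1}=1$. Rule (2) then splits rounds $1,\dots,K+1$ into $T=N+1$ epochs. We use the scaled instance (3), with its coordinates arranged in blocks $0,\dots,K+1$. Block 0 consists of $n_1$.

Let epoch $j$ consist of rounds $k_0+1,\dots,k_1$. Within this epoch, put
$$t_k=25M\prod_{k_0<r\le k}(1-\alpha^r)\quad(k_0\le k<k_1),\qquad t_{k_1}=1 .$$
The epoch does not end before $k_1$, so $t_k>1$ for $k<k_1$. The sequence is therefore nonincreasing.

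For $k_0<k\le k_1$, block $k$ holds one private coordinate of each owner $m$ of link $j$. On that coordinate, $b_{m,j}$ equals $\sqrt{t_{k-1}-t_k}$. Block $k_1$ also holds $n_{j+1}$. Then $\|b_{m,j}\|^2=25M-1$.

For $k_0<k\le k_1$, the squared norm of $a_{m,j}$ on blocks $k,k+1,\dots$ is $t_{k-1}$. On blocks $k+1,k+2,\dots$ it is at most $(1-\alpha^k)t_{k-1}$.

**STEP 2: THE COMPRESSOR.** Let $\mathcal C^k(v)$ keep the shortest initial run of blocks for which the discarded part has squared norm at most $(1-\alpha^k)\|v\|^2$. By definition, $\mathcal C^k\in\mathbb C(\alpha^k)$.

**STEP 3: PROGRESS.** Let $Y_k$ be the span of blocks $0,\dots,k$. We show that $W^k\subseteq Y_k$, which is clear for $k=0$.

Suppose that $W^{k-1}\subseteq Y_{k-1}$, and let round $k$ belong to epoch $j$. Lemma 2 applies with $W=Y_{k-1}$. A worker that does not own link $j$ therefore sends a vector in $Y_{k-1}$. An owner compresses some $v=y+\mu a_{m,j}$ with $y\in Y_{k-1}$. The part of $v$ beyond block $k$ has squared norm at most
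$$(1-\alpha^k)\mu^2t_{k-1}\le(1-\alpha^k)\|v\|^2 ,$$
so $\mathcal C^k(v)\in Y_k$. This completes the induction.

The coordinate $n_{T+1}$ lies in block $K+1$. Hence $\langle\bar x,n_{T+1}\rangle=0$, and (4) proves the theorem. ∎

## G Proof of Theorem 5

**STEP 1: THE INSTANCE.** Use the scaled instance (3) with $T=\lceil16K/(1+\omega)\rceil$. Each set $Z_{m,j}$ has $D=\lceil8\log(4M)\rceil$ coordinates. The vector $b_{m,j}$ has equal entries on them, with $\|b_{m,j}\|^2=2M$. Order the coordinates so that the private coordinates of link $j$ lie between $n_j$ and $n_{j+1}$.

**STEP 2: THE COMPRESSOR.** If $\omega<1$, use the identity. By Lemma 2, $W^k\subseteq E_{k+1}$ for $k\le K$. Since $K<T$, inequality (4) applies and gives the claim.

Now let $\omega\ge1$ and $p=2/(1+\omega)$. For $v\ne0$, assign the probability $p_i=p\,v_i^2/\|v\|^2$ to its last nonzero coordinate, and $p_i=p$ to all other coordinates. Draw independent uniform variables $\zeta_i\in[0,1]$. The compressor outputs $v_i/p_i$ where $\zeta_i\le p_i$, and zero elsewhere. It maps $0$ to $0$.

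This compressor is unbiased, and $\mathrm E\|\mathcal C(v)\|^2\le2\|v\|^2/p$. Hence it lies in $\mathbb U(\omega)$. Say that a worker *marks* coordinate $i$ in a round if its draw satisfies $\zeta_i\le p$. Marks do not depend on the input, and only marked coordinates can be sent.

**STEP 3: ONE STAGE.** Stage 1 begins at round 1. Stage $j$ ends with the first round in which $n_{j+1}$ is sent, and stage $j+1$ begins in the next round.

Before any round of stage $j$, let $W$ be spanned by $E_j$ and the private coordinates of link $j$ that their owners have marked earlier in this stage. By induction, the public space is contained in $W$. Indeed, by Lemma 2, a worker that does not own link $j$ compresses a vector in $W$, and an owner compresses some $v=y+\mu a_{m,j}$ with $y\in W$. So the only new coordinates an owner can send are its own marked ones and $n_{j+1}$. When the stage ends, the public space is contained in $E_{j+1}$.

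Condition on the history at the start of the stage, and consider the next $r=\lfloor1/(4p)\rfloor$ rounds. Each private coordinate is marked by its owner in these rounds with probability at most $1/4$, independently of the others. By Hoeffding's inequality, the probability that some owner marks more than half of $Z_{m,j}$ is at most $Me^{-D/8}\le1/4$.

Suppose that before a given round of the stage, owner $m$ has marked at most half of $Z_{m,j}$. If $\mu=0$, it cannot send $n_{j+1}$. Otherwise, $n_{j+1}$ is the last nonzero coordinate of $v$, its entry is $\mu$, and $\|v\|^2\ge\mu^2M$. It is then sent with probability at most $p/M$.

A union bound over owners and rounds shows that the stage ends within $r$ rounds with probability at most $1/4+rp\le1/2$. With conditional probability at least $1/2$, it therefore lasts at least $r+1>(1+\omega)/8$ rounds. Call such a stage *long*, and count a stage that never begins as long.

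**STEP 4: COMBINING THE STAGES.** The number of long stages stochastically dominates a binomial variable with parameters $T$ and $1/2$. With probability at least $1/2$, it is at least $T/2$. In that event the $T$ stages take more than $T(1+\omega)/16\ge K$ rounds, so $\langle\bar x,n_{T+1}\rangle=0$. By (4),
$$\mathrm E\|\nabla f(\bar x)\|^2\ge\frac{L\Delta}{300000\,T}.$$
Since $T\le17\max\{1,K/(1+\omega)\}$, the theorem follows. ∎
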